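# Risk-Neutral Bi-level Stochastic Linear Programs of Fixed Dimensions Are Exactly Solvable in Smoothed Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider risk-neutral bi-level stochastic linear programs with $N$ scenarios, $n$ leader variables, a bounded feasible set and relatively complete recourse. All dimensions except $N$ are fixed, and upper bounds count operations on real numbers. Such a problem can have $N^n$ local minimizers. We show that, after a Gaussian perturbation of the leader's cost vector, an exact global minimizer can be computed in expected time $O(\kappa^nN)$. Here $\kappa-1$ is the ratio of a Lipschitz bound to the standard deviation of the perturbation. The scenarios are arbitrary and may affect all lower-level data. If only the right-hand side varies, all local minimizers can be listed in expected time $N+\min\{\kappa,N\}^n$ up to logarithmic factors, which is optimal up to such factors. Under the randomized exponential time hypothesis, an exponent proportional to $n$ is unavoidable even for finding one global minimizer. If the right-hand sides are sampled from a bounded density with bounded support, no perturbation is needed: for almost every cost vector, the expected time is an absolute constant times the number of sample entries, plus a sublinear term.

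**Keywords** Bi-level stochastic linear programming · Risk-neutral model · Global optimization · Smoothed analysis · Second-order growth

**Mathematics Subject Classification** 90C15 · 90C26 · 90C60 · 91A65

## 1 Introduction

In a bi-level stochastic linear program, a leader commits to a decision before the data are known, and a follower then solves a linear program. For random right-hand sides with a density, the leader's expected cost is continuously differentiable [2]. Claus [1] proved that its gradient is Lipschitz continuous if the density and its support are bounded, and he derived a second-order sufficient optimality condition. Computations, however, usually work with finitely many scenarios. The objective is then piecewise linear and nonconvex, and good properties of an expectation need not pass to its nonsmooth sample averages [3]. We ask how the cost of solving the scenario problem to global optimality grows with the number $N$ of scenarios.

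The scenario problem is a deterministic bi-level program whose lower level grows with $N$ [2]. The decomposition method of [4] is exact and finite, and the survey [5] describes further approaches. Linear bi-level programming is NP-hard even with one leader variable [6], so we also fix the size of the follower's problem. One can then enumerate an arrangement of $O(N)$ hyperplanes in $\mathbb R^n$ [7]; related enumerations are used in [8, 9]. This takes time of order $N^n$. In the convex case, prune-and-search methods need only linear time [10, 11], but they use convexity to decide on which side of a hyperplane the solution lies. We know of no earlier exact method for the bi-level problem with an exponent of $N$ that is independent of $n$.

Our main result is that linear time is attainable in the sense of smoothed analysis [12], with only the $n$ cost coefficients of the leader perturbed. The idea is a discrete counterpart of the Lipschitz estimate in [1]. For any list of scenarios, the feasible set can be cut into roughly $t^n$ cells, on each of which only a fraction $1/t$ of the scenarios changes its basis. On such a cell the gradient varies by $O(1/t)$. A full-dimensional cell therefore contains a stationary point with probability $O(t^{-n})$, and few cells have to be refined. We complement this result with lower bounds. We also show that second-order growth, which is the conclusion of the condition in [1], together with a mild nondegeneracy condition, makes sampled problems solvable in linear time without any perturbation.

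Several ingredients are classical. The cells are cuttings obtained by random sampling [13, 14]. The test for discarding a cell is a form of the monotonicity test of interval optimization [15]. The role of second-order bounds in limiting the number of surviving boxes is known from the cluster problem [16]. Aggregation of scenarios on which the objective is linear appears, for convex problems, in [17, 18]. Our hardness proof adapts the Sidon set encoding of cliques from [19].

Section 2 fixes the model, and Sect. 3 states the results. Section 4 contains the central counting argument, and Sect. 5 constructs the subdivisions to which it applies. The results on arbitrary scenarios are proved in Sect. 6, and the result on sampled scenarios in Sect. 7. Open questions are collected in Sect. 8.

## 2 Model and Notation

Let $X\subseteq\mathbb R^n$ be a nonempty polytope given by $k$ inequalities. Scenario $j\in\{1,\dots,N\}$, where $N\ge2$, has probability $\pi_j>0$ and data $A_j\in\mathbb R^{s\times m}$, $T_j\in\mathbb R^{s\times n}$, $z_j\in\mathbb R^s$ and $d_j,q_j\in\mathbb R^m$. Put

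$$\Psi_j(x):=\operatorname*{Argmin}_y\{d_j^\top y: A_jy\le T_jx+z_j\},\qquad \varphi_j(x):=\min_y\{q_j^\top y:y\in\Psi_j(x)\}.$$

We study the problem

$$\min_x\Big\{Q_N(x):=c^\top x+\sum_{j=1}^N\pi_j\varphi_j(x):\ x\in X\Big\}.\tag{1}$$

Throughout, every $\varphi_j$ is assumed to be finite on $X$ (relatively complete recourse). It is then continuous on $X$ by [2, Lemma 2.1]. If $(A_j,T_j,d_j,q_j)=(A,T,d,q)$ for all $j$, we speak of the *right-hand side model*.

Write $\hat A_j=(A_j,-A_j,I_s)$, $\hat d_j=(d_j,-d_j,0)$ and $\hat q_j=(q_j,-q_j,0)$. Let $\mathcal A_j^*$ be the set of bases $B$ of $\hat A_j$ whose reduced costs with respect to $\hat d_j$ are nonnegative. For $x\in X$ we have (cf. [1, Sect. 2])

$$\varphi_j(x)=\min\big\{\hat q_{j,B}^\top\hat A_{j,B}^{-1}(T_jx+z_j):\ B\in\mathcal A_j^*,\ \hat A_{j,B}^{-1}(T_jx+z_j)\ge0\big\}.\tag{2}$$

Consider the entries of the vectors $\hat A_{j,B}^{-1}(T_jx+z_j)$ and the pairwise differences of the objective values in (2). These are affine functions $\alpha_{j1},\dots,\alpha_{jK}$ of $x$, and $K$ is bounded in terms of $m$ and $s$. We call $(\operatorname{sign}\alpha_{ji}(x))_{i\le K}$ the *sign vector* of scenario $j$ at $x$.

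The sign vector determines the first basis $B$, in a fixed order, that attains the minimum in (2). For this *selected basis*, put $\Delta_j(x):=T_j^\top\hat A_{j,B}^{-\top}\hat q_{j,B}$. Thus, $\varphi_j$ is affine on every subset of $X$ on which its sign vector is constant, and

$$\varphi_j(x')-\varphi_j(x)=\int_0^1\Delta_j\big(x+t(x'-x)\big)^\top(x'-x)\,dt\qquad\forall x,x'\in X.\tag{3}$$

In particular, $\Lambda_j:=\max_{B\in\mathcal A^*_j}\|T_j^\top\hat A_{j,B}^{-\top}\hat q_{j,B}\|_1$ is a Lipschitz constant of $\varphi_j$ for the Euclidean norm $\|\cdot\|$. We set $\Lambda:=\sum_j\pi_j\Lambda_j$ and assume $\Lambda>0$, since (1) is a linear program otherwise. In the right-hand side model, $\alpha_{ji}(x)=a_i^\top(Tx+z_j)$ with vectors $a_i$ that do not depend on $j$, and we omit those with $a_i=0$.

A *cell* is the relative interior of a nonempty polytope, and faces of $X$ are understood to be relatively open. For a cell $S$, let $P_S$ be the orthogonal projection onto the linear space parallel to $\operatorname{aff}S$.

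Unless stated otherwise, arithmetic operations on real numbers, comparisons and draws of a uniform random number have unit cost, and constants in $O(\cdot)$ depend only on $n,m,s,k$. By a *smoothed cost vector* we mean

$$c=\bar c+\sigma\xi,\qquad \xi\text{ standard Gaussian in }\mathbb R^n,$$

with arbitrary $\bar c\in\mathbb R^n$ and $\sigma>0$. All other data are fixed before $\xi$ is drawn. We put $\kappa:=1+\Lambda/\sigma$.

For sampled problems we use the setting of [1]:

**(S)** In the right-hand side model, $\pi_j=1/N$, and the $z_j$ are independent copies of a random vector $Z$ with a bounded density and bounded support. The leader's recourse cost is finite for all $x$ in a neighborhood of $X$ and all right-hand sides in the support of $Z$.

Under (S), let $Q_{\mathbb E}:=\mathbb E[Q_N]$. Write $\Delta(x,z)$ for the vector $\Delta_j(x)$ of a scenario with right-hand side $z$. It ranges over a finite set $D$, and we put $M_\Delta(x):=\mathbb P[\Delta(x,Z)=\Delta]$ for $\Delta\in D$. Every $a_i^\top Z$ has a bounded density, so there is a constant $C$ with

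$$\mathbb P\big[\min_i|a_i^\top(Tx+Z)|\le t\big]\le Ct\qquad\forall x\in\mathbb R^n,\ t>0.\tag{4}$$

Hence, the functions $M_\Delta$ and $\nabla Q_{\mathbb E}=c+\sum_{\Delta\in D}M_\Delta\,\Delta$ are Lipschitz continuous on $X$, in accordance with [1, Theorem 3.1].

## 3 Main Results

We begin with an example that shows how rugged problem (1) can be.

**Example 3.1** A follower who maximizes $y$ subject to $y\le u-b^\top x$ and $y\le0$ chooses $y=-(b^\top x-u)_+$. With one such variable per term, any linear combination of hinge functions $(b^\top x-u)_+$ is a function $\varphi_j$. The thresholds $u$ enter only the right-hand side.

Let $\sigma\le1$, $M:=\lfloor\min\{N,1/\sigma\}\rfloor$ and $X=[0,2M+1]^n$. Using $M$ scenarios, repeated as needed, we obtain

$$Q_N(x)=\sum_{i=1}^n\Big(c_ix_i+\frac1M\sum_{j=1}^M\big[(x_i-2j+1)_+-(x_i-2j)_+\big]\Big).$$

Here $m=2n$, $s=4n$, and $\Lambda$ depends only on $n$. If $-1/M<c_i<0$ for all $i$, every point of $\{1,3,\dots,2M-1\}^n$ is a strict local minimizer. For $\bar c_i=-1/(2M)$, this happens with probability at least $\mathbb P[|\xi_1|<1/2]^n$. The expected number of local minimizers is therefore $\Omega(\min\{\kappa,N\}^n)$.

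Our main result makes no assumption on the origin of the scenarios.

**Theorem 3.1** *There is a randomized algorithm that returns a global minimizer of (1) for every input. For a smoothed cost vector, its expected running time is $O(\kappa^nN)$.*

The algorithm solves the problem with the cost vector $c$ that it receives, and it needs neither $\bar c$ nor $\sigma$. In the right-hand side model, the contributions of $N$ and $\kappa$ can be separated.

**Theorem 3.2** *In the right-hand side model, there is a deterministic algorithm that returns a global minimizer and all strict local minimizers of (1) for every input. For a smoothed cost vector, all local minimizers are strict almost surely, and the expected running time is*

$$O\big((N+\min\{\kappa,N\}^n)\log^{K+n+1}N\big).$$

The running time thus stays nearly linear for perturbations as small as $\sigma=\Lambda N^{-1/n}$. In Example 3.1, input and expected output together have size $\Omega(N+\min\{\kappa,N\}^n)$. The bound is therefore optimal up to the logarithmic factor.

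If only one global minimizer is sought, an exponent proportional to $n$ is still needed. The *randomized exponential time hypothesis* asserts that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $t$ variables in time $O(2^{\epsilon t})$.

**Theorem 3.3** *Assume the randomized exponential time hypothesis. There is $\delta>0$ such that, for every sufficiently large $n$, there are integer data $A,T,d,q$ with the following property. Consider the right-hand side model with these data, $\pi_j=1/N$, a box $X$, and integer bounds and right-hand sides of $O(\log N)$ bits. No randomized Turing machine finds a global minimizer of all these instances in expected time $O(N^{\delta n})$. This holds for $c=0$, and also on average over $c=N^{-3}\xi$ rounded to multiples of $N^{-4}$.*

In the second case $\kappa=O(N^3)$. Hence, the exponent $n$ in Theorem 3.2 cannot be replaced by $o(n)$, even if only one global minimizer is required (see Remark 6.1 for the two models of computation).

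For sampled scenarios, the perturbation can be dropped. Under (S), we call $c$ *regular* if there are $\bar x\in X$ and $\gamma>0$ such that:

**(R1)** $Q_{\mathbb E}(x)\ge Q_{\mathbb E}(\bar x)+\gamma\|x-\bar x\|^2$ for all $x\in X$.

**(R2)** For every face $G$ of $X$ with $\bar x\in\operatorname{cl}G$ and $P_G\nabla Q_{\mathbb E}(\bar x)=0$, the vectors $P_G\Delta$ with $M_\Delta(\bar x)>0$ affinely span the range of $P_G$.

By compactness, (R1) holds if the global minimizer is unique and has the local quadratic growth that [1, Theorem 7.1] provides. We shall see that (R2) can fail only for $c$ in finitely many hyperplanes.

**Theorem 3.4** *Assume (S), and allow rounding down as a unit-cost operation. There is a deterministic algorithm that does not know the distribution of $Z$ and returns a global minimizer of (1) for every $c$ and every sample. If $c$ is regular, its expected running time is at most*

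$$C_0\,sN+C\,N^{1-1/(n+2s+1)},$$

*where $C_0$ is an absolute constant and $C$ depends on the instance but not on $N$. Lebesgue almost every $c$ is regular.*

The sample has $sN$ entries. Asymptotically, solving the sampled problem to global optimality thus costs only an absolute constant times as much as reading it, whatever the values of $n$ and $m$.

## 4 On the Number of Cells That Pass a Stationarity Test

We give the scenarios the weights

$$\omega_j:=\frac1{2N}+\frac{\pi_j\Lambda_j}{2\Lambda},\qquad\omega(J):=\sum_{j\in J}\omega_j.$$

These weights sum to one, and they control both the number of scenarios in a set and their effect on the gradient.

**Definition 4.1** A *subdivision tree* is a finite forest of cells whose roots partition $X$ and in which the children of a cell partition that cell. Each cell $S$ carries a list $J(S)\subseteq\{1,\dots,N\}$ such that every scenario outside $J(S)$ has a constant sign vector on $S$. The leaves are exactly the cells with empty lists, and the roots have level $0$. The tree has *parameters* $r\ge2$, $\beta\ge1$ and $C\ge1$ if:

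(T1) There are at most $C$ roots.

(T2) A cell of dimension $p$ has at most $C(\beta r^p)^t$ descendants exactly $t$ levels below it.

(T3) $\omega(J(S))\le Cr^{-\ell}$ for every cell $S$ of level $\ell$.

For a cell $S$, let $\lambda_S$ be the sum of the affine functions given by the selected bases of the scenarios $j\notin J(S)$, weighted with $\pi_j$. Let $g_S$ be its gradient, and put $w(S):=\sum_{j\in J(S)}\pi_j\Lambda_j$. At level $\ell$, condition (T3) gives

$$|J(S)|\le2CNr^{-\ell},\qquad w(S)\le2C\Lambda r^{-\ell}.\tag{5}$$

In particular, the depth of the tree is $O(\log N)$. We say that $S$ *passes the test* if

$$\|P_S(c+g_S)\|\le w(S).\tag{6}$$

A cell is *active* if it and all its ancestors pass the test.

**Lemma 4.1** *Every local minimizer of (1) lies in an active leaf, and $Q_N$ is constant on each active leaf.*

*Proof* Suppose that $S$ violates (6). Put $u:=P_S(c+g_S)$ and take $x\in S$. For small $t>0$ we have $x-tu\in S$ and

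$$Q_N(x-tu)-Q_N(x)\le-t\|u\|^2+t\,w(S)\|u\|<0.$$

So $S$ contains no local minimizer, which proves the first claim. On a leaf, $Q_N(x)=c^\top x+\lambda_S(x)$ and $w(S)=0$. The second claim then follows from (6). □

Cells of lower dimension cannot be ignored, since minimizers may lie on the boundary of $X$ or on kinks shared by many scenarios. Such cells are numerous, and for them (6) constrains only a few coordinates of $c$. The next proof obtains the missing constraints from their ancestors.

**Theorem 4.1** *Let a subdivision tree with parameters $r,\beta,C$ be chosen independently of a smoothed cost vector. Then the expected number of active cells of level $\ell$ is at most*

$$C'\kappa^n(\ell+2)^n\beta^\ell,$$

*where $C'$ depends only on $n$, $r$ and $C$.*

*Proof* We condition on the tree. A cell $S_\ell$ of level $\ell$ has ancestors $S_0\supseteq\dots\supseteq S_\ell$ of dimensions $p_0\ge\dots\ge p_\ell$. We call this sequence of dimensions its *profile*. There are at most $\binom{\ell+1+n}{n}\le(\ell+2)^n$ profiles. Fix one of them.

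The indices $0,\dots,\ell-1$ split into at most $n+1$ runs on which $p_t$ is constant. Apply (T2) once per run, from its first index to the index that follows its last one. Together with (T1), this shows that the number of cells with the given profile is at most

$$C^{n+2}\beta^\ell\,r^{p_0+\dots+p_{\ell-1}}.\tag{7}$$

For one such cell, the ranges of the projections $P_{S_t}$ are nested. Choose orthonormal vectors $e_1,\dots,e_{p_0}$ such that the first $p_t$ of them span the range of $P_{S_t}$, for every $t$. Let $t(\nu):=\max\{t:p_t\ge\nu\}$. Counting the pairs $(t,\nu)$ with $1\le t\le\ell$ and $\nu\le p_t$ gives

$$\sum_{\nu=1}^{p_0}t(\nu)=p_1+\dots+p_\ell .$$

If $S_\ell$ is active, then (5) and the tests of its ancestors imply

$$\big|e_\nu^\top(c+g_{S_{t(\nu)}})\big|\le2C\Lambda r^{-t(\nu)}\qquad\forall\nu=1,\dots,p_0 .$$

The variables $e_\nu^\top c$ are independent and have densities bounded by $1/(\sqrt{2\pi}\sigma)$. Consequently,

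$$\mathbb P[S_\ell\text{ is active}]\le\prod_{\nu=1}^{p_0}2C\kappa\,r^{-t(\nu)}\le(2C\kappa)^n\,r^{-(p_1+\dots+p_\ell)}.\tag{8}$$

In the product of (7) and (8), the powers of $r$ cancel up to the factor $r^{p_0-p_\ell}\le r^n$. Summation over the profiles completes the proof. □

## 5 Construction of the Subdivisions

The trees are too large to be built completely, so we need to generate the children of a given cell on demand. By the *data* of a cell we mean its description, $\lambda_S$, $w(S)$ and $|J(S)|$.

**Proposition 5.1** *There is a random subdivision tree, independent of $c$, whose parameters depend only on $n,m,s,k$ and satisfy $r\ge2\beta$. The roots, with their lists and data, can be computed in time $O(N)$. The children of a cell $S$, with their lists and data, can be computed in expected time $O(|J(S)|)$, also conditionally on the tree.*

*Proof* We use the $\varepsilon$-net theorem [14, 20] in the following form. Take a set system of VC dimension at most $v$, a probability measure on a finite ground set, and $r\ge3$. With probability at least $1/2$, a sample of $O(vr\log r)$ independent points meets every set of measure greater than $1/r$.

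All cells will be relatively open simplices, and $J(S)$ will consist of exactly those scenarios whose sign vectors are not constant on $S$. Thus, $j\in J(S)$ if and only if some $\alpha_{ji}$ is positive at one vertex of $\operatorname{cl}S$ and negative at another. Identify scenario $j$ with the coefficient vector of $(\alpha_{j1},\dots,\alpha_{jK})$. The possible lists are then Boolean combinations of at most $2K(n+1)$ half-spaces in $\mathbb R^{K(n+1)}$. Their VC dimension is therefore bounded in terms of $n$ and $K$.

The roots are the relatively open simplices of a triangulation of $X$. To refine a cell $S$ of dimension $p$ with $J(S)\ne\emptyset$, draw $t=O(r\log r)$ scenarios independently from $J(S)$, with probabilities proportional to $\omega_j$. Triangulate the arrangement that the zero sets of their functions $\alpha_{ji}$ induce in $\operatorname{cl}S$. The bottom-vertex triangulation has $O(t^p)$ simplices [21, Sect. 6.5]. The proposed children are those of its relatively open simplices that lie in $S$, and they partition $S$.

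No sampled scenario belongs to the list of a proposed child $S'$. So, with probability at least $1/2$,

$$\omega(J(S'))\le\omega(J(S))/r\qquad\text{for all proposed children }S'.$$

We check this condition and repeat the draw until it holds. This gives (T3).

The number of children is at most $\beta r^p$ with $\beta=O(\log^nr)$, where the constant does not depend on $r$. This gives (T2), and we can fix $r$ so large that $r\ge2\beta$.

One trial takes time $O(|J(S)|)$. This includes the update of $\lambda_S$ by the scenarios that leave the list. The number of trials has mean at most $2$ and is independent of the accepted outcome. □

In the right-hand side model, the hyperplanes form $K$ parallel families. This permits a tree with $\beta=1$ whose lists never have to be written down.

**Proposition 5.2** *In the right-hand side model, there is a subdivision tree, independent of $c$, with $r=2$, $\beta=1$ and $C=O(1)$. After preprocessing in time $O(N\log^KN)$, the roots and the children of any cell, with their data, can be computed in time $O(\log^KN)$.*

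*Proof* Put $t_{ji}:=-a_i^\top z_j$, so that $\alpha_{ji}(x)=a_i^\top Tx-t_{ji}$. For each $i$ we define nested partitions of $\mathbb R$ into points and open intervals, starting with $\{\mathbb R\}$ at level $0$. An open interval that contains some $t_{ji}$ is split at an $\omega$-weighted median of the numbers $t_{ji}$ in it. This produces a point and two open intervals. All other parts are kept unchanged. At level $\ell$, the scenarios with $t_{ji}$ in a given open interval have weight at most $2^{-\ell}$. Sorting yields all these partitions in time $O(N\log N)$.

The cells of level $\ell$ are the nonempty sets

$$S=G\cap\{x:a_i^\top Tx\in I_i\ \ \forall i\},$$

where $G$ is a face of $X$ and $I_i$ is a part of the $i$-th partition of level $\ell$. Let $J(S)$ consist of those $j$ for which $t_{ji}\in I_i$ for some open interval $I_i$. We stop refining when this list is empty.

Then $\omega(J(S))\le K2^{-\ell}$, which is (T3). The descendants $t$ levels below a cell $S$ of dimension $p$ are cut out of $S$ by at most $K2^t$ hyperplanes. So there are $O(2^{tp})$ of them, which is (T2).

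For $j\notin J(S)$ and each $i$, the number $t_{ji}$ lies to the left of $I_i$, lies to the right of $I_i$, or equals the point $I_i$. These alternatives define at most $3^K$ axis-parallel boxes in $\mathbb R^K$. All scenarios for which $(t_{j1},\dots,t_{jK})$ lies in one box have the same sign vector on $S$, and hence the same selected basis. By (2), the data of $S$ can be read off from the sums of $(1,\pi_j,\pi_jz_j)$ over these boxes. A range tree returns such sums in time $O(\log^KN)$, after preprocessing in time $O(N\log^KN)$ [22, Chapter 5]. Finally, a cell has at most $3^K$ children, and they are found by solving linear systems of bounded size. □

## 6 Proofs for Arbitrary Scenarios

Both algorithms generate the roots, apply the test (6), and refine only active cells. They record one point and the value of $Q_N$ for each active leaf. By Lemma 4.1, the best recorded point is a global minimizer.

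*Proof (Proof of Theorem 3.1)* Use the tree of Proposition 5.1. For the analysis, we may think of it as drawn completely before $c$. By (5), refining an active cell of level $\ell$ and testing its children takes expected time $O(Nr^{-\ell})$. Theorem 4.1 and $r\ge2\beta$ bound the total expected time by

$$O(N)+O\Big(\kappa^nN\sum_{\ell\ge0}(\ell+2)^n(\beta/r)^\ell\Big)=O(\kappa^nN).\qquad\square$$

*Proof (Proof of Theorem 3.2)* Use the tree of Proposition 5.2. Its depth is $\log_2N+O(1)$, so it has $O(N^n)$ cells by (T1) and (T2). By Theorem 4.1, the expected number of active cells is also $O(\kappa^n\log^{n+1}N)$. Each of them costs time $O(\log^KN)$.

By Lemma 4.1, every strict local minimizer forms an active leaf $\{x\}$. It remains to decide which of these leaves are strict local minimizers. Cut the tangent cone of $X$ at $x$ by the coordinate hyperplanes and by the hyperplanes $\{e:a_i^\top Te=0\}$. This gives $O(1)$ pointed cones, and the directional derivative $Q_N'(x;\cdot)$ is linear on each of them. As $Q_N$ is piecewise affine, $x$ is a strict local minimizer if and only if $Q_N'(x;e)>0$ for a generator $e$ of every extreme ray of these cones.

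For small $t>0$, the sign of $\alpha_{ji}(x+te)$ is that of $a_i^\top Tx-t_{ji}$ if this number is nonzero, and that of $a_i^\top Te$ otherwise. Each derivative is therefore obtained from $O(1)$ range sums. This proves the time bound.

A leaf $S$ of positive dimension is active only if $P_S(c+g_S)=0$, which has probability zero. Almost surely, there are thus only finitely many local minimizers, and then all of them are strict. □

*Proof (Proof of Theorem 3.3)* The hypothesis yields $\delta_0>0$ such that, for all sufficiently large fixed $n$, no bounded-error algorithm detects cliques of size $n$ in graphs on $v$ vertices in time $O(v^{\delta_0n})$ (cf. the proof of [23, Theorem 14.21]).

Given a graph on $\{1,\dots,v\}$, put $u_a:=10(a+2va^2)$, $U:=30v^3$ and $X:=[0,U]^n$. The number $(u_a-u_b)/10=(a-b)(1+2v(a+b))$ determines $a-b$ through its residue modulo $2v$. If $a\ne b$, it then determines $a+b$ as well. So the differences $u_a-u_b$ with $a\neq b$ are distinct nonzero multiples of $10$.

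Let $\tau(t):=(t+1)_+-2t_++(t-1)_+$, which is a tent of height one supported on $[-1,1]$. Define

$$\Phi(x):=\sum_i\sum_a\tau(x_i-u_a)+\sum_{i<i'}\ \sum_{(a,b):\,\{a,b\}\text{ an edge}}\tau(x_i-x_{i'}-u_a+u_b).$$

Each of the $E:=n+\binom n2$ inner sums takes values in $[0,1]$. A clique of size $n$ gives a point with $\Phi(x)=E$.

Conversely, if $\Phi(x)>E-1$, then all inner sums are positive. Each $x_i$ is then within distance $1$ of some $u_{a_i}$. Moreover, $u_{a_i}-u_{a_{i'}}$ is within distance $3$ of $u_a-u_b$ for some edge $\{a,b\}$. These two differences must be equal, so $(a_i,a_{i'})=(a,b)$. Hence, $a_1,\dots,a_n$ form a clique.

Take $N=v^2$ scenarios, indexed by the pairs $(a,b)$. Each scenario has one tent for each of the $E$ linear forms $x_i$ and $x_i-x_{i'}$:

- The tent for $x_i$ is centered at $u_a$ if $a=b$.
- The tent for $x_i-x_{i'}$ is centered at $u_a-u_b$ if $\{a,b\}$ is an edge.
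- All other tents are centered at $2U$, so that they vanish on $X$.

As in Example 3.1, this gives $Q_N(x)=c^\top x-\Phi(x)/N$ with data $A,T,d,q$ that depend only on $n$.

Suppose that $\|c\|_1<1/(2NU)=N^{-5/2}/60$ and that a clique exists. Then every global minimizer satisfies $\Phi(x)>E-1$, and rounding it reveals a clique. The condition on $c$ holds for $c=0$. For the rounded Gaussian vector, it holds with probability tending to one, and this vector can be sampled efficiently up to total variation distance $1/100$.

Now suppose that a machine has expected running time $O(N^{\delta n})$. Stop it after twenty times this bound, round its output, and check whether the result is a clique. This is a bounded-error clique algorithm with running time $O(v^{C(\delta n+1)})$ for an absolute constant $C$. For small $\delta$ and large $n$, this contradicts the choice of $\delta_0$. □

**Remark 6.1** On the instances of Theorem 3.3, the algorithm of Theorem 3.2 handles only rational numbers of $O(\log N)$ bits. Rounding $c$ to multiples of $N^{-4}$ changes the interval lengths behind (8) by at most a constant factor, because these lengths are $\Omega(1/N)$. The upper bound thus holds in the model of the lower bound, up to a polynomial overhead whose degree does not depend on $n$.

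**Remark 6.2** The proof of Theorem 3.1 uses only that each $\varphi_j$ is continuous and piecewise affine, with an explicit description of bounded size. It therefore also covers pessimistic leaders, provided that the pessimistic recourse costs are finite on $X$.

## 7 Sampled Problems under Second-Order Growth

We now assume (S). In this section, constants may depend on the instance, but not on $N$. Put

$$g_N(x):=c+\frac1N\sum_{j=1}^N\Delta(x,z_j),\qquad\epsilon_N:=\sqrt{\frac{\log N}N}.$$

The proof of Theorem 3.4 needs two auxiliary results. The first rests on a standard duality argument.

**Lemma 7.1** *Almost every $c\in\mathbb R^n$ is regular.*

*Proof* The optimal value $v(c):=\min_XQ_{\mathbb E}$ is finite and concave in $c$. By Alexandrov's theorem, for almost every $c$ there are $\bar x\in\mathbb R^n$ and $C>0$ such that

$$v(c+u)\ge v(c)+u^\top\bar x-C\|u\|^2\qquad\text{for all small }u.$$

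For $x\in X$ we also have $Q_{\mathbb E}(x)+u^\top x\ge v(c+u)$. Take $u=t(\bar x-x)$, with $t>0$ small and independent of $x$. This gives $Q_{\mathbb E}(x)\ge v(c)+\frac t2\|x-\bar x\|^2$. In particular, $\bar x$ is the minimizer, and (R1) holds.

If (R2) fails for a face $G$, then $-P_Gc=\sum_\Delta M_\Delta(\bar x)P_G\Delta$ lies in a proper affine subspace of the range of $P_G$ that is spanned by a subset of $P_GD$. There are only finitely many such subspaces. □

The second result shows that the sample itself perturbs the gradient. Its proof extracts a Bernoulli part in the manner of [24].

**Lemma 7.2** *Let $c$ be regular, and let $G$ be a face of dimension $p\ge1$ as in (R2). For all $x\in X$ sufficiently close to $\bar x$ and all $t\ge1/N$,*

$$\mathbb P\big[\|P_Gg_N(x)\|\le t\big]\le C(t\sqrt N)^p.$$

*Proof* By (R2) and the continuity of the $M_\Delta$, there are $\theta>0$ and $\Delta^0,\dots,\Delta^p\in D$ with affinely independent projections such that $M_{\Delta^i}(x)\ge\theta$ near $\bar x$. Write the law of $\Delta(x,Z)$ as a mixture. For $i=1,\dots,p$, component $i$ has weight $\theta/p$ and is uniform on $\{\Delta^0,\Delta^i\}$. One further component carries the remaining mass.

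Condition on the components used by the $N$ scenarios and on the outcomes of the further component. Then

$$NP_Gg_N(x)=y+\sum_{i=1}^pY_iP_G(\Delta^i-\Delta^0),$$

where $y$ is fixed and the $Y_i$ are independent binomial variables with success probability $1/2$. Except with probability $O(e^{-N/C})$, each $Y_i$ has at least $\theta N/(2p)$ trials. In that case, each value of $(Y_1,\dots,Y_p)$ has probability $O(N^{-p/2})$.

By linear independence, only $O((Nt)^p)$ integer vectors are compatible with $\|P_Gg_N(x)\|\le t$. The exceptional probability is absorbed in the bound, since $t\sqrt N\ge N^{-1/2}$. □

*Proof (Proof of Theorem 3.4)* The last assertion is Lemma 7.1. We may assume that $N$ is large, since enumeration handles the remaining cases. Let $h_0$ and $h_*$ be the smallest powers of two that are at least $N^{-1/(n+2s+1)}$ and $(\log N)/N$, respectively.

*Step 1: Buckets.* Compute a bounding box of the sample and divide it into cubes of side $h_0^2$, which we call buckets. There are $O(h_0^{-2s})$ of them. For each bucket, store its scenarios in a linked list, together with their number and their sum. Apart from $O(h_0^{-2s})$ operations, this takes $C_0sN$ operations with an absolute constant $C_0$.

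*Step 2: Nodes.* A *node of size $h$* is a pair $(G,R)$, where $G$ is a face of $X$ and $R$ is a closed dyadic cube of side $h\in[h_*,h_0]$ that meets $G$. For each node, fix a point $x_{G,R}\in G\cap R$ by a rule that does not use the sample. The children of $(G,R)$ are the nodes $(G,R')$ of size $h/2$ with $R'\subset R$.

Each node has a list $J$, and every unlisted scenario has a constant sign vector on $R$. Since $R$ is closed and full-dimensional, this sign vector is constant on a neighborhood of $R$ as well. We define the affine function $\lambda$, its gradient $g$ and the number $w$ as in Sect. 4. We also compute a value $v$ with $|v-Q_N(x_{G,R})|\le e$, for a known error bound $e$.

At size $h_0$, the list is the union of the buckets for which the sign vector is not constant on the product of $R$ and the closed bucket. The quantities $\lambda$ and $w$ follow from the bucket counts and sums. We obtain $v$ by replacing each scenario with the mean of its bucket. The recourse cost is finite at this mean, because the feasible right-hand sides form a convex set. By (2), it is Lipschitz continuous in $z$ with a computable constant, so we can take $e=O(h_0^2)$. All nodes of size $h_0$ are thus processed in time

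$$O(h_0^{-n-2s})=O(Nh_0).$$

Their lists are written out only if they survive Step 3.

For a child, we keep those scenarios of the parent's list whose sign vectors are not constant on the smaller cube. We update $\lambda$ and evaluate $Q_N(x_{G,R})$ exactly, so $e=0$. This takes time $O(1+|J|)$, where $J$ is the parent's list.

*Step 3: Pruning.* We process the sizes in decreasing order and generate only the children of surviving nodes. A node is discarded if $\|P_G(c+g)\|>w$. As in Lemma 4.1, the set $G\cap R$ then contains no local minimizer.

For each remaining node, $Q_N$ is $2w$-Lipschitz on $G\cap R$. Hence, $v-e-2nhw$ is a lower bound for $Q_N$ on this set, while $v+e$ is an upper bound for $\min_XQ_N$. We discard the node if its lower bound exceeds the smallest upper bound among the remaining nodes of the same size.

For each survivor of size $h_*$, we minimize $Q_N$ over $\operatorname{cl}G\cap R$ by evaluating it at all vertices of the arrangement of the listed hyperplanes in this polytope. This takes time $O((1+|J|)^{n+1})$. We return the best point found.

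A node with a global minimizer in $G\cap R$ is never discarded, so the algorithm is exact. There are $O(N^n)$ nodes, and the running time is always $O(N^{2n+1})$.

*Step 4: A likely event.* Every scenario listed at a node of size $h$ satisfies $\min_i|\alpha_{ji}(x_{G,R})|\le Ch$. By (4), a given scenario has this property with probability $O(h)$. Since $Nh\ge\log N$, Chernoff's bound and a union bound over all nodes give

$$|J|\le CNh\quad\text{and}\quad w\le Ch\qquad\text{for all nodes of all sizes }h,\tag{9}$$

except with probability $N^{-2n-1}$.

The right-hand sides with a given sign vector at $x$ form the preimage of an axis-parallel box under $z\mapsto(a_i^\top z)_{i\le K}$. These sets have finite VC dimension. The Vapnik–Chervonenkis inequality [25] therefore gives

$$\sup_{x\in X}\|g_N(x)-\nabla Q_{\mathbb E}(x)\|\le C\epsilon_N,\tag{10}$$

again except with probability $N^{-2n-1}$. The two exceptional events contribute $O(1)$ to the expected running time. Let $\mathcal E$ be the event that (9) and (10) hold.

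*Step 5: The number of survivors.* Let $c$ be regular. On $\mathcal E$, consider a survivor $(G,R)$ of size $h$, and put $x:=x_{G,R}$. A node that contains a global minimizer supplies an upper bound of at most $\min_XQ_N+Ch^2$. The two tests and (9) therefore imply

$$Q_N(x)\le\min_XQ_N+Ch^2,\qquad\|P_Gg_N(x)\|\le2w\le Ch.\tag{11}$$

By (3) and (10), the function $Q_N-Q_{\mathbb E}$ is $C\epsilon_N$-Lipschitz on $X$. With (R1) and (11), we get

$$\gamma\|x-\bar x\|^2\le Ch^2+C\epsilon_N\|x-\bar x\|,\qquad\text{and so}\qquad\|x-\bar x\|\le C(h+\epsilon_N).\tag{12}$$

For $h\ge\epsilon_N$, there are thus only $O(1)$ survivors of size $h$.

Now let $h<\epsilon_N$. There are finitely many faces, and $N$ is large. So (10)–(12) force $\bar x\in\operatorname{cl}G$ and $P_G\nabla Q_{\mathbb E}(\bar x)=0$. If $G$ has dimension $p$, then only $O((\epsilon_N/h)^p)$ nodes $(G,R)$ of size $h$ satisfy (12), and this set of nodes does not depend on the sample. Each of them satisfies the second inequality in (11) with probability $O((h\sqrt N)^p)$. This follows from Lemma 7.2 if $p\ge1$, and it is trivial if $p=0$. The expected number of survivors of size $h$ on $\mathcal E$ is therefore $O(\log^{n/2}N)$.

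*Step 6: Summation.* On $\mathcal E$, processing the children of a survivor of size $h$ costs $O(Nh)$. A survivor of size $h_*$ costs $O(\log^{n+1}N)$. Summing over the dyadic sizes, the expected time beyond $C_0sN$ is

$$O(Nh_0)+O\big(N\epsilon_N\log^{n/2}N\big)+O\big(\log^{3n/2+1}N\big)=O(Nh_0).$$

This is the asserted bound. □

## 8 Conclusions

In fixed dimensions, the exact solution of a risk-neutral bi-level scenario problem requires time $N^{\Omega(n)}$ in the worst case, under the randomized exponential time hypothesis. A random perturbation of the leader's cost vector reduces the expected time to linear, for arbitrary scenarios. For right-hand sides sampled as in [1], second-order growth and a nondegeneracy condition have the same effect without a perturbation, and both hold for almost every cost vector.

The bounds are asymptotic in $N$. The constants in Theorems 3.1 and 3.2, and the constant of the sublinear term in Theorem 3.4, can grow at least exponentially with the dimensions, and we make no claim about practical performance. Three questions remain open. The best exponent of $\kappa$ for finding a single global minimizer is determined here only up to a constant factor. We do not know whether an additive bound as in Theorem 3.2 holds when the matrices depend on the scenario. Finally, our test relies on relatively complete recourse, and induced or coupling constraints would require a different argument.
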